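# Exact Tensor Completion via Strassen–Ottaviani and Koszul Flattenings at Overcomplete Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Hu, and Huang proved an exact recovery theorem for tensor completion by the nuclear norm of the Strassen–Ottaviani flattening. For $3\times n\times n$ tensors, their sample bound exceeds the number of entries at ranks of order $n/\log^2 n$. We remove one logarithm under their hypotheses, and we prove recovery of random tensors whose CP rank $r$ exceeds every dimension. For $a\times m\times n$ tensors with $a$ fixed, $m\asymp n$, isotropic random factors, and comparable weights, we determine the critical sampling ratio up to an additive error $n^{-c}$. When $m=n$, this covers $r\le(3/2-\varepsilon)n$ for three slices, and $r\le(2-\varepsilon)n$ for Koszul flattenings of sufficiently many slices. The critical ratio has order $r/n$ and is bounded away from one. For a class of nonconvex surrogates, the corresponding ratio separates strict local minimality of the true tensor from failure of the KKT conditions.

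**Key words.** tensor completion, Strassen–Ottaviani flattening, exact recovery, overcomplete tensors, phase transition

**MSC codes.** 15A69, 60B20, 90C25, 90C26

## 1. Introduction

A color image is a third order tensor with three large slices, and restoring its missing entries is a basic instance of low-rank tensor completion. Many convex methods minimize nuclear norms of unfoldings. However, the unfoldings of an $a\times n\times n$ tensor with few slices typically have full rank once the canonical polyadic (CP) rank reaches $n$.

The Strassen–Ottaviani flattening stays rank deficient beyond this point, and He, Hu, and Huang [13] built a completion model on it. Their recovery theorem [13, Proposition 4.1] concerns a $3\times m\times n$ tensor, $m\ge n$, whose flattening has rank $\bar r$ and incoherence parameters $\mu_0,\mu_1$. With a probability parameter $\beta>1$, it requires

$$K\ge 96\max\{\mu_0,\mu_1^2\}\,\bar r(m+n)\,\beta\log^2(6m)\tag{1.1}$$

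random entries. This exceeds $3mn$ as soon as $\bar r\ge n/(32\log^2(6m))$, so it does not reach the ranks that motivate the model. Recovery with other surrogates is left open in [13].

The bound (1.1) adapts Recht's analysis [22] of matrix completion [6]. For matrices, the logarithms were reduced by Ding and Chen [9], and the optimal order $\mu_0\bar rn\log n$, with no $\mu_1$, was obtained recently in [12, 24]. These theorems concern unstructured matrices, and they too give no undersampling at ranks proportional to $n$.

Random overcomplete tensors with three large modes can be completed approximately by a spectral method [19] and exactly by sums of squares [14]. Koszul flattenings [16], which generalize the Strassen–Ottaviani flattening, decompose *fully observed* generic tensors up to rank $(2-\varepsilon)n$ [15]. We know of no earlier guarantee for completion by their nuclear norms at overcomplete ranks.

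We keep the number $a$ of slices fixed and, as in [13, Proposition 4.1], use no additional regularizer. The contributions are as follows.

- For deterministic tensors we give a recovery criterion (Theorem 4.1). Under the hypotheses of [13], it replaces (1.1) by $K\ge C(\beta\mu_0\log(6m)+\mu_1^2)\bar r(m+n)$. It also allows a fraction $c/\log n$ of the entries to be missing at overcomplete ranks, when $m\asymp n$, the two long factors are Gaussian, and the short factors satisfy (3.2).
- For isotropic random factors, comparable weights, and $m\asymp n$, we prove matching success and failure statements at a sampling ratio $\rho\pm n^{-c}$ (Theorem 5.5, the main result). The rank may be any fraction at most $1-\varepsilon$ of the value that saturates the flattening. For three slices, $3mn\rho\le(6+o(1))r(m+n)$. A constant fraction of the entries may be missing throughout this range.
- Theorem 5.5 also covers nonconvex surrogates such as the sparsity index of [13]. For these, success means that the true tensor is a strict local minimizer.

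The formula for $\rho$ is the one known for Gaussian measurements [2, 7, 10, 11]. To obtain it for sampled entries, we use a cavity computation in the spirit of [21] and a Hamilton–Jacobi equation in the spirit of [20]. The passage to exact recovery adapts the contraction argument used for $\ell_1$ subspace embeddings [8, 23].

Section 2 collects tools, and section 3 studies the flattening of a random tensor. Section 4 gives the deterministic criterion, section 5 gives the threshold, and section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

Fix integers $a\ge3$ and $1\le k\le a-2$. Let $m\ge n$ and $N=amn$. We identify $\mathbb R^{a\times m\times n}$ with $\mathbb R^N$ and index entries by $e,f$. A *fiber* is a set of $a$ indices sharing their last two coordinates. The tensors supported on $\Omega$ form the space $\mathbb R^\Omega$.

The Frobenius, spectral, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Positive constants $c,C$ depend only on $a,k$ and on the $\varepsilon,\varphi$ introduced below. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $n^{-\beta}$ for every fixed $\beta$ and all large $n$.

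### 2.2. Spectral functions

We use surrogates $\mathcal F(X)=\sum_i\varphi(\sigma_i(X))$.

**Assumption 2.1.** The function $\varphi\in C^2[0,\infty)$ is fixed, with $\varphi(0)=0$, $\varphi'(0)=1$, and $0<\varphi'\le1$.

Examples are the nuclear norm $\varphi(x)=x$, the rescaled sparsity index $\varphi(x)=bx/(x+b)$, and $\varphi(x)=b\log(1+x/b)$, for fixed $b>0$.

For a matrix of rank $\bar r$ with compact singular value decomposition $M=U\Sigma V^\top$, put

$$E=UV^\top,\quad E_\varphi=U\varphi'(\Sigma)V^\top,\quad P=I-EE^\top,\quad Q=I-E^\top E.$$

Since $\varphi(|x|)-|x|$ is $C^1$, so is $\mathcal F-\|\cdot\|_*$. Hence (see [18])

$$\partial\mathcal F(M)=\{E_\varphi+PWQ:\|W\|_2\le1\}.\tag{2.1}$$

**Lemma 2.2.** *Suppose the nonzero singular values of $M$ are at least $c_*$. For $\|Y\|_2\le1$, $L>0$, and any $X$,*

$$\|M\|_*-\langle Y,M\rangle\ge\tfrac{c_*}4\|Y-E-PYQ\|^2,\tag{2.2}$$

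$$0\le\|LM+X\|_*-L\|M\|_*-\langle E,X\rangle-\|PXQ\|_*\le\frac{\|X\|^2}{c_*L}.\tag{2.3}$$

*Proof.* The left side of (2.2) is at least $c_*(\bar r-\langle Y,E\rangle)$. Each of $\|(I-P)Y-E\|^2$ and $\|Y(I-Q)-E\|^2$ is at most $2(\bar r-\langle Y,E\rangle)$. Their sum is at least $x^2$, where $x=\|Y-E-PYQ\|$. This proves (2.2).

The lower bound in (2.3) is the subgradient inequality. For the upper bound, choose $Y$ with $\langle Y,LM+X\rangle=\|LM+X\|_*$. The expression is then at most $x\|X\|-c_*Lx^2/4$. ∎

Applying a Lipschitz function that vanishes at zero to the singular values gives a map that is Lipschitz in Frobenius norm.

On matrices with $O(n)$ rows and columns, let $f_L(X)=\sum_ih(\sigma_i(X))$, where $h(x)=\sqrt{x^2+L^{-2}}$. Then

$$0\le f_L(X)-\|X\|_*\le\frac{Cn}L,\qquad\|\nabla f_L(X)\|_2\le1,\qquad\langle\nabla f_L(X),X\rangle\ge\|X\|_*-\frac{Cn}L.\tag{2.4}$$

As operators on the matrix space, its higher derivatives satisfy

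$$0\preceq\nabla^2f_L\preceq LI,\qquad\|\nabla^3f_L[H]\|_2\le CL^2\|H\|,\qquad\|\nabla^3f_L[H]\|\le CL^2\sqrt n\,\|H\|.\tag{2.5}$$

To see (2.5), pass to the symmetric dilation, on which $f_L$ is $\frac12\operatorname{tr}h$ plus a constant. Take an eigenbasis with eigenvalues $x_i$. By the Daleckii–Krein formulas [5], the Hessian of $\operatorname{tr}h$ multiplies entries by the divided differences $h'[x_i,x_j]\in[0,L]$. Its derivative along $H$ is

$$W\mapsto\Big(\sum_jh'[x_i,x_j,x_l]\,(H_{ij}W_{jl}+W_{ij}H_{jl})\Big)_{il}.$$

The coefficients are bounded by $\sup|h'''|\le CL^2$, which gives the last two bounds.

### 2.3. Probabilistic techniques

A product of standard Gaussian measures and uniform measures on $S^{a-1}$ and $[0,1]$ satisfies a logarithmic Sobolev inequality with a bounded constant [17]. By [1], for locally Lipschitz $h$ and $q\ge2$,

$$\|h-\mathbb Eh\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla h\|\,\big\|_{L^q}.\tag{2.6}$$

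We also apply this conditionally on some of the variables.

If an $m\times n$ matrix $X$ has independent symmetric entries bounded by $b$, and every row and column has expected squared norm at most $s^2$, then [4, Corollary 3.12] gives

$$\mathbb P(\|X\|_2>3s+bt)\le(m+n)e^{-ct^2}.\tag{2.7}$$

The next lemma is a consequence of the work of Bandeira, Boedihardjo, and van Handel [3].

**Lemma 2.3.** *Let $X$ be a centered Gaussian matrix with $O(n)$ rows and columns, whose entries have covariance matrix of spectral norm $O(1/n)$. Suppose $s_1^2=\|\mathbb EXX^\top\|_2$ and $s_2^2=\|\mathbb EX^\top X\|_2$ are bounded. Then w.o.p. $\|X\|_2\le s_1+s_2+o(1)$. If $\mathbb EX^\top X=I$ and $s_1\le1-c$, then w.o.p. $X^\top X\succeq(c^2/4)I$.*

*Proof.* Theorem 2.10 of [3] concerns a symmetric $d\times d$ Gaussian matrix $H=H_0+\sum g_iH_i$. Let $H_{\rm free}$ be obtained by replacing the $g_i$ with free semicircular elements. Put $v^2=\|\operatorname{Cov}H\|_2$ and $s^2=\|\sum_{i\ge1}H_i^2\|_2$. With probability at least $1-e^{-t^2}$, every eigenvalue of $H$ is within $C(\sqrt{vs}\log^{3/4}d+vt)$ of the spectrum of $H_{\rm free}$.

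Apply this with $t=n^{1/4}$ to $H=\begin{bmatrix}-I&X\\X^\top&I\end{bmatrix}$. Its positive spectrum is that of $(I+X^\top X)^{1/2}$, and the same holds in the free model.

Write $X=\sum g_iA_i$ and realize the semicircular elements as $l_i+l_i^*$, with $l_i^*l_j=\delta_{ij}$. Then $X_{\rm free}=\sum A_i\otimes l_i+\sum A_i\otimes l_i^*$. The two terms have norms $s_2$ and $s_1$, and the first is an isometry if $\mathbb EX^\top X=I$. Both claims follow. ∎

For positive weights $w_e$, put $\|Z\|_w=\sum_ew_e|Z_e|$.

**Lemma 2.4.** *Let $\delta_e,\delta'_e$ be independent Bernoulli$(q)$ variables, and let $\xi_e=\delta'_e-\delta_e$. Fix a subspace $\mathsf V$ and a seminorm $\|\cdot\|_\sharp$. Suppose that, with probability at least $1-\pi$,*

$$\sum_e\xi_ew_eZ_e\le\frac q2\|Z\|_w+\|Z\|_\sharp\quad\text{for all }Z\in\mathsf V.\tag{2.8}$$

*Then, with probability at least $1-4\pi/q$, every $Z\in\mathsf V$ vanishing on $\{e:\delta_e=1\}$ satisfies $\|Z\|_w\le(4/q)\|Z\|_\sharp$.*

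*Proof.* Let $h(Z)$ be the right side of (2.8), and take suprema over $Z\in\mathsf V$ with $\|Z\|_w\le1$. The variable $X=\sup[\sum(q-\delta_e)w_e|Z_e|-h(Z)]$ is nonnegative, and

$$\mathbb EX\le\mathbb E\sup\Big[\sum\xi_ew_e|Z_e|-h(Z)\Big]\le\mathbb E\sup\Big[\sum\xi_ew_eZ_e-h(Z)\Big]\le\pi.$$

The first inequality is Jensen's. For the second, average over the sign of one $\xi_e$ at a time. If $g$ collects the other terms and $b=|\xi_e|w_e$, this average is

$$\tfrac12\sup_{Z,Z'}\big[b(|Z_e|-|Z'_e|)+g(Z)+g(Z')\big]\le\tfrac12\sup_{Z,Z'}\big[b(Z_e-Z'_e)+g(Z)+g(Z')\big],$$

by the triangle inequality and symmetry in $Z,Z'$. The third inequality holds because the supremum is zero under (2.8) and is always at most one.

Thus $X\le q/4$ with probability at least $1-4\pi/q$. If $\|Z\|_w=1$ and $Z$ vanishes on the sample, this gives $q/2-\|Z\|_\sharp\le q/4$. ∎

## 3. Strassen–Ottaviani and Koszul flattenings

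### 3.1. Matrix representation

Put $d_0=\binom{a-1}k$, $d_1=\binom a{k+1}$, and $d_2=\binom ak$. Let $\Lambda(\mathbf x)\in\mathbb R^{d_1\times d_2}$ represent exterior multiplication by $\mathbf x$ from $\wedge^k\mathbb R^a$ to $\wedge^{k+1}\mathbb R^a$. For a unit vector, it is a partial isometry of rank $d_0$. With $\Lambda_i=\Lambda(\mathbf e_i)$,

$$\sum_i\Lambda_i\Lambda_i^\top=(k+1)I,\qquad\sum_i\Lambda_i^\top\Lambda_i=(a-k)I.\tag{3.1}$$

The normalized Koszul flattening of a tensor with slices $X_1,\dots,X_a$ is

$$\Phi X=d_0^{-1/2}\sum_i\Lambda_i\otimes X_i\in\mathbb R^{d_1m\times d_2n}.$$

The map $\Phi$ is an isometry. Orthogonal changes of basis in the three modes multiply $\Phi X$ on both sides by orthogonal matrices. The case $k=1$ is the Strassen–Ottaviani flattening. For $a=3$, in a suitable basis,

$$\Phi X=\frac1{\sqrt2}\begin{bmatrix}0&X_3&-X_2\\-X_3&0&X_1\\X_2&-X_1&0\end{bmatrix}.$$

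From now on $T$ is the true tensor, $M=\Phi T$, and $E,E_\varphi,P,Q$ are associated with $M$.

**Assumption 3.1.** Fix $\varepsilon\in(0,1)$. Let $n\le m\le n/\varepsilon$, $r\ge1$, and

$$T=\sum_{l=1}^r\lambda_l\,\mathbf a_l\otimes\mathbf b_l\otimes\mathbf c_l.$$

The weights $\lambda_l\ne0$ are deterministic, and $\sqrt m\,\mathbf b_l,\sqrt n\,\mathbf c_l$ are independent standard Gaussian vectors. One of the following holds.

(A) The $\mathbf a_l$ are deterministic unit vectors with

$$\Big\|\sum_l\Lambda(\mathbf a_l)\Lambda(\mathbf a_l)^\top\Big\|_2\le(1-\varepsilon)m,\qquad\Big\|\sum_l\Lambda(\mathbf a_l)^\top\Lambda(\mathbf a_l)\Big\|_2\le(1-\varepsilon)n.\tag{3.2}$$

(B) The $\mathbf a_l$ are uniform on $S^{a-1}$, all factors are independent, $\lambda_l\in[\varepsilon,1]$, and

$$\kappa_1:=1-\frac{(k+1)r}{am}\ge\varepsilon,\qquad\kappa_2:=1-\frac{(a-k)r}{an}\ge\varepsilon.$$

For $a=3$, condition (3.2) reads $r-\lambda_{\min}(\sum_l\mathbf a_l\mathbf a_l^\top)\le(1-\varepsilon)n$. For $a=2k+1$ and $m=n$, case (B) allows

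$$r\le(1-\varepsilon)\Big(2-\frac1{k+1}\Big)n.$$

By (3.1) and Hoeffding's inequality, (B) implies that (3.2) holds w.o.p. with $\varepsilon/2$ in place of $\varepsilon$.

**Theorem 3.2.** *Under Assumption 3.1, w.o.p. $M$ has rank $d_0r$, its nonzero singular values lie between $c\min|\lambda_l|$ and $C\max|\lambda_l|$, and $T$ has CP rank $r$.*

*Proof.* It suffices to treat (A). Write $\Lambda(\mathbf a_l)=U_lV_l^\top$, where both factors have $d_0$ orthonormal columns. Then

$$M=d_0^{-1/2}M_1\operatorname{diag}(\lambda_lI_{d_0})M_2^\top,\qquad M_1=[U_l\otimes\mathbf b_l]_{l\le r},\quad M_2=[V_l\otimes\mathbf c_l]_{l\le r}.$$

We have $\mathbb EM_i^\top M_i=I$ and $\|\mathbb EM_iM_i^\top\|_2\le1-\varepsilon$. The covariance of the entries of $M_i$ has norm at most $d_0/n$. Lemma 2.3 gives $cI\preceq M_i^\top M_i\preceq CI$, which proves the claims about $M$. A tensor of CP rank less than $r$ has flattening rank less than $d_0r$. ∎

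In case (B), call the event of Theorem 3.2 the *regular event*. On it, the nonzero singular values lie in a fixed interval $[c_*,C_*]$.

Whenever we differentiate, we use Lipschitz versions of $E$ and $E_\varphi$. They are obtained by applying $\min(x/c_*,1)$ and $\min(x/c_*,1)\varphi'(\min(x,C_*))$ to the singular values of $M$. We keep the formulas $P=I-EE^\top$ and $Q=I-E^\top E$. Nothing changes on the regular event. Its complement is negligible in expectations of quantities with polynomially bounded moments.

Let $\mathbf a=(\mathbf a_l)$, and let $\mathbf g$ collect the standard Gaussian variables. A dot denotes a derivative along a unit direction, and bounds refer to the supremum over such directions. The matrices $[\mathbf b_l]$ and $[\mathbf c_l]$ have spectral norms with bounded moments. Therefore, in every $L^q$,

$$\|\dot T\|=O(n^{-1/2})\ \text{ along }\mathbf g,\qquad\|\dot T\|=O(1)\ \text{ along }\mathbf a.\tag{3.3}$$

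### 3.2. Projections

Let $\bar P\in\mathbb R^{d_1\times d_1}$ consist of the traces of the $m\times m$ blocks of $P$, divided by $m$. Define $\bar Q$ similarly.

**Proposition 3.3.** *Suppose Assumption 3.1 holds. For fixed $\beta\ge1$ and large $n$, with probability at least $1-N^{-\beta}$, we have $\bar P,\bar Q\succeq cI$ and*

$$\|P-\bar P\otimes I\|_\infty+\|Q-\bar Q\otimes I\|_\infty+\|E\|_\infty\le C\sqrt{\beta\log N/n}.\tag{3.4}$$

*In case (B), for every fixed $b>0$, w.o.p.*

$$\|P-\kappa_1I\|_\infty+\|Q-\kappa_2I\|_\infty\le n^{-1/2+b}.\tag{3.5}$$

*Proof.* Applying independent Haar rotations to the last two modes preserves the law of $T$ and fixes $\bar P,\bar Q$. Entries of $P,Q,E$ are $C$-Lipschitz functions of these rotations. Their averages are the entries of $\bar P\otimes I$, $\bar Q\otimes I$, and $0$. Such functions deviate from their means by $t$ with probability at most $2e^{-cnt^2}$ [17]. This gives (3.4).

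Fix a unit vector $\mathbf x\in\mathbb R^{d_1}$ and an independent copy $\mathbf b$ of $\mathbf b_1$. Lemma 2.3 still applies after appending the column $\mathbf x\otimes\mathbf b$ to $M_1$. Hence $\|P(\mathbf x\otimes\mathbf b)\|\ge c$ w.o.p. Averaging its square over $\mathbf b$ gives $\mathbf x^\top\bar P\mathbf x\ge c^2/2$ w.o.p. A finite net of vectors $\mathbf x$ gives the bound on $\bar P$. The argument for $\bar Q$ is the same.

In case (B), $\mathbb E\bar P$ commutes with the action of signed permutations on $\wedge^{k+1}\mathbb R^a$, so it is scalar. Taking traces identifies it as $\kappa_1I$, up to a negligible error. The map $P\mapsto\bar P$ is $m^{-1/2}$-Lipschitz. Thus (2.6) and (3.3) give $\bar P-\kappa_1I=O(n^{-1/2})$ in every $L^q$, and similarly for $\bar Q$. Together with (3.4), this proves (3.5). ∎

## 4. Tensor completion via the flattening

### 4.1. Formulation

Let $\Omega$ be a uniformly random set of $K$ indices, independent of $T$, and put $p=K/N$. We consider

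$$\min\ \mathcal F(\Phi X)\quad\text{s.t.}\quad X_\Omega=T_\Omega.\tag{4.1}$$

For $a=3$, this is the model [13, (4.2)] without regularization, up to scaling. Define

$$\mathcal AZ=P(\Phi Z)Q,\qquad\mathcal H=\mathcal A^*\mathcal A,\qquad\mathsf S=\{\Phi^*E_\varphi+\mathcal A^*W:\|W\|_2\le1\}.$$

By (2.1), $T$ is a Karush–Kuhn–Tucker (KKT) point exactly when $\mathsf S\cap\mathbb R^\Omega\ne\emptyset$. The objective is a convex function plus a $C^1$ function. Hence $T$ is a strict local minimizer if

$$\langle E_\varphi,\Phi Z\rangle+\|\mathcal AZ\|_*>0\quad\text{for all }Z\ne0\text{ with }Z_\Omega=0.\tag{4.2}$$

For the nuclear norm, (4.2) makes $T$ the unique global minimizer.

Both (4.2) and the KKT property persist when $\Omega$ grows, and $K$ is a median of the binomial$(N,p)$ distribution. We may therefore prove our bounds for independent Bernoulli$(p)$ sampling, at the cost of doubling the exceptional probabilities.

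### 4.2. Exact recovery

In this subsection $\varphi(x)=x$. Let $\mathcal H_0$ be the block diagonal part of $\mathcal H$, with one block for each fiber.

**Theorem 4.1.** *Let $T\ne0$ be deterministic. Suppose that*

$$\mathcal H_0\succeq(1-\alpha)I\succ0,\qquad\|\mathcal H-\mathcal H_0\|_\infty\le\nu,\qquad\|\Phi^*E\|_\infty\le\mu.$$

*Let $\beta\ge1$ and $\ell=\beta\log N$. If*

$$(1-\alpha)p\ge C\Big(\sqrt{p(1-p)(\alpha\ell+\mu^2m)}+\nu\ell+\mu\sqrt\ell\Big),\tag{4.3}$$

*then $T$ is the unique minimizer of (4.1) with probability at least $1-N^{-\beta}$.*

*Proof.* Take $\xi$ as in Lemma 2.4, with $q=p$. Its entries have variance $2p(1-p)$. For every $Z$,

$$\langle\xi,Z\rangle=\langle(\mathcal H_0-\mathcal H)\mathcal H_0^{-1}\xi,Z\rangle+\langle\mathcal A\mathcal H_0^{-1}\xi,\mathcal AZ\rangle.$$

Since $0\preceq\mathcal H\preceq I$, row $e$ of $\mathcal H-\mathcal H_0$ has squared norm at most $\mathcal H_{ee}-\mathcal H_{ee}^2\le\alpha$. So $(\mathcal H_0-\mathcal H)\mathcal H_0^{-1}$ has row norms at most $\sqrt\alpha/(1-\alpha)$ and entries bounded by $\sqrt a\,\nu/(1-\alpha)$. Also, each slice of $\mathcal H_0^{-1}\xi$ has independent symmetric entries.

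Bernstein's inequality and (2.7) show that, except with probability $N^{-\beta-1}/8$,

$$\|(\mathcal H_0-\mathcal H)\mathcal H_0^{-1}\xi\|_\infty\le C'\frac{\sqrt{p(1-p)\alpha\ell}+\nu\ell}{1-\alpha}\le\frac p2,$$

$$\|\mathcal A\mathcal H_0^{-1}\xi\|_2\le b:=C'\frac{\sqrt{p(1-p)m}+\sqrt\ell}{1-\alpha}.$$

Apply Lemma 2.4 with $w_e=1$ and $\|Z\|_\sharp=b\|\mathcal AZ\|_*$, noting that $p\ge1/N$. Except with probability $N^{-\beta}/2$, all $Z$ vanishing on the Bernoulli sample satisfy $\|Z\|_1\le(4b/p)\|\mathcal AZ\|_*$. Condition (4.3) gives $4b\mu/p<1$. Since $|\langle E,\Phi Z\rangle|\le\mu\|Z\|_1$, condition (4.2) follows. ∎

**Corollary 4.2.** *Let $a=3$ and let $M$ have rank $\bar r\ge1$. As in [13], suppose its row and column spaces have coherence at most $\mu_0$, and $\|E\|_\infty\le\mu_1\sqrt{\bar r/(10mn)}$. If $\beta\ge1$ and*

$$K\ge C\big(\beta\mu_0\log(6m)+\mu_1^2\big)\bar r(m+n),$$

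*then $T$ is the unique minimizer of (4.1) with probability at least $1-N^{-\beta}$.*

*Proof.* Put $\alpha=6\mu_0\bar r(m+n)/N\ge1/m$. The coherence bounds say that the diagonal entries of $I-P$ and $I-Q$ are at most $\mu_0\bar r/(3m)$ and $\mu_0\bar r/(3n)$. The flattening of a coordinate tensor has two nonzero entries, of modulus $2^{-1/2}$. Hence the positive semidefinite operator $I-\mathcal H$ has diagonal entries at most $\alpha/3$.

Thus $\mathcal H_0\succeq(1-\alpha)I$, and we may take $\nu=\alpha$ and $\mu^2m=\mu_1^2\bar r/n$. The sample bound gives $p\ge C'(\alpha\ell+\mu^2m)$ with $C'$ large. In particular $\alpha\le1/2$. Since $\mu^2\ell\le(\mu^2m)(\alpha\ell)$, condition (4.3) holds. ∎

**Corollary 4.3.** *Suppose Assumption 3.1(A) holds, $\beta\ge1$ is fixed, and $n$ is large. If $1-p\le c/(\beta\log N)$, then $T$ is the unique minimizer of (4.1) with probability at least $1-2N^{-\beta}$.*

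*Proof.* By Proposition 3.3, the quadratic form of each block of $\mathcal H_0$ is within $o(1)$ of

$$\mathbf x\mapsto d_0^{-1}\operatorname{tr}\big(\Lambda(\mathbf x)^\top\bar P\Lambda(\mathbf x)\bar Q\big)\ge c\|\mathbf x\|^2.$$

An entry of $\mathcal H$ linking different fibers is a sum of boundedly many terms, each containing an entry of $P-\bar P\otimes I$ or $Q-\bar Q\otimes I$. So Theorem 4.1 applies with $1-\alpha\ge c$ and $\nu,\mu\le C\sqrt{\ell/n}$. ∎

## 5. The sampling threshold

Throughout this section, Assumptions 2.1 and 3.1(B) hold.

### 5.1. The critical ratio

Let $G$ be a standard Gaussian tensor independent of $T$. Define

$$\rho=\frac1N\inf_{\tau>0}\mathbb E\operatorname{dist}^2(G,\tau\mathsf S),\tag{5.1}$$

where the expectation is over $G$ and $T$. This number involves no sampling set. Put $\kappa=\kappa_1\kappa_2$ and $\chi=\mathbb E\|E_\varphi\|^2/(d_0r)\le1$.

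**Proposition 5.1.** *We have $\mathbb E\operatorname{dist}^2(0,\mathsf S)\ge cr$, and*

$$(1-o(1))\,rm\le N\rho\le(1+2\chi+o(1))\,r\big((a-k)m+(k+1)n\big),\qquad\rho\le1-\frac{\kappa^2}4+o(1).$$

*The upper bound on $N\rho$ holds already for some $\tau\asymp\sqrt n$ in (5.1).*

*Proof.* On the regular event, $\|T\|\le C\sqrt r$, and every $X\in\mathsf S$ has $\langle X,T\rangle=\langle E_\varphi,M\rangle\ge cr$. This proves the first claim.

The flattening of $\sum_l\mathbf a_l\otimes\mathbf y_l\otimes\mathbf c_l$ is $d_0^{-1/2}[U_l\otimes\mathbf y_l]M_2^\top$. On the regular event, these tensors therefore form an $rm$-dimensional subspace of $\ker\mathcal A$. All elements of $\mathsf S$ have the same projection onto it. This gives the lower bound on $N\rho$.

Put $\tau_1^2=N/(d_1m)$ and $\tau_2^2=N/(d_2n)$. By (3.1), $\mathbb E(\Phi G)(\Phi G)^\top=\tau_1^2I$ and $\mathbb E(\Phi G)^\top(\Phi G)=\tau_2^2I$. Lemma 2.3 gives a deterministic $\tau_0=(1+o(1))(\tau_1+\tau_2)$ with $\|\Phi G\|_2\le\tau_0$ w.o.p. Thus $X=\Phi^*(E_\varphi+\mathcal AG/\tau_0)$ lies in $\mathsf S$ w.o.p. Moreover,

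$$\mathbb E\|G-\tau_0X\|^2\le\mathbb E\|\Phi G-\mathcal AG-\tau_0E_\varphi\|^2\le d_0r(\tau_1^2+\tau_2^2+\chi\tau_0^2).$$

This is the upper bound on $N\rho$.

Finally, (3.5) gives $\mathbb E\langle G,X\rangle=\mathbb E\operatorname{tr}\mathcal H/\tau_0=(\kappa+o(1))N/\tau_0$. With $d=\min(d_1m,d_2n)$, we have $\mathbb E\|X\|^2\le d+o(1)$ and $\tau_0^2\le(4+o(1))N/d$. Minimizing $\mathbb E\|G-\tau X\|^2$ over $\tau$ proves the last bound. ∎

### 5.2. A resolvent estimate

Let $\eta=n^{-c_0}$ and $L=\eta^{-25}$, with $c_0>0$ small. Write $X\prec y$ if

$$\big\|\,\|X\|\,\big\|_{L^q}\le C_qL^Cy\quad\text{for every fixed }q,$$

where the exponent $C$ is independent of $q$ and $c_0$. This relation is stable under products and under maxima of polynomially many variables. It implies $\|X\|\le L^{C+1}y$ w.o.p. Only finitely many exponents occur, and we choose $c_0$ so that every error $L^Cn^{-1/2}$ below is at most $1/L$.

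Let the $\omega_e$ be independent and uniform on $[0,1]$, and put $\Omega_t=\{e:\omega_e\le t\}$. Choose a nondecreasing $C^1$ function $\psi$ that equals $1$ on $(-\infty,0]$, equals $L^3$ on $[L^{-2},\infty)$, and has $\psi'\le2L^5$. Put

$$\mathcal D=\operatorname{diag}(D_e),\qquad D_e=\psi(t-\omega_e).$$

We now include $G$ among the variables $\mathbf g$. Signed permutations of the three modes act on the factors and on $G$, and they permute the $\omega_e$. This action preserves the joint law.

**Lemma 5.2.** *Let $0\preceq\mathcal K\preceq LI$ be an operator on $\mathbb R^N$ that is locally Lipschitz in $(\mathbf a,\mathbf g,\omega)$ and equivariant under this action. Suppose*

$$\|\dot{\mathcal K}\|_2\prec n^{-1/2}\ \text{ along }(\mathbf g,\omega),\qquad\|\dot{\mathcal K}\|\prec n^{1/2}\ \text{ along }\mathbf a.$$

*Then there is a deterministic $\gamma\in[0,L]$ such that $\mathcal R=(\mathcal K+\mathcal D)^{-1}$ satisfies*

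$$\max_e\big|\mathcal R_{ee}-(\gamma+D_e)^{-1}\big|\prec n^{-1/2}.$$

*Proof.* Note that $\|\mathcal R\|_2\le1$. If $e,f$ lie in different fibers, a sign change in one of the last two modes reverses $\mathcal R_{ef}$ and fixes $(\mathbf a,\omega)$. Thus $\mathcal R_{ef}$ has mean zero over $\mathbf g$, and (2.6) gives $\mathcal R_{ef}\prec n^{-1/2}$.

For a fiber $J$, let $\mathcal R_J$ be its diagonal block and put $\Gamma_J=\mathcal R_J^{-1}-\mathcal D_J$. From $(LI+\mathcal D)^{-1}\preceq\mathcal R\preceq\mathcal D^{-1}$, we obtain $0\preceq\Gamma_J\preceq LI$. Differentiation gives

$$\dot\Gamma_J=\mathcal R_J^{-1}\big[\mathcal R(\dot{\mathcal K}+\dot{\mathcal D}_{J^c})\mathcal R\big]_J\,\mathcal R_J^{-1},$$

because the contribution of $\dot{\mathcal D}_J$ cancels. For $e,e'\in J$, Cauchy–Schwarz gives

$$\Big|\sum_{f\notin J}\mathcal R_{ef}\dot D_f\mathcal R_{fe'}\Big|\le2L^5\max_{f\notin J}|\mathcal R_{ef}|\prec n^{-1/2}.$$

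Hence $\Gamma_J-\mathbb E[\Gamma_J\mid\mathbf a]\prec n^{-1/2}$ by (2.6).

By permutation symmetry, this conditional mean equals $\mathbb E[\bar\Gamma\mid\mathbf a]$, where $\bar\Gamma$ is the average over the $mn$ fibers. Along $\mathbf a$, Cauchy–Schwarz gives

$$\|\dot{\bar\Gamma}\|\le CL^6(mn)^{-1/2}\|\dot{\mathcal K}\|\prec n^{-1/2}.$$

Another use of (2.6) yields $\Gamma_J-\mathbb E\bar\Gamma\prec n^{-1/2}$. Finally, $\mathbb E\bar\Gamma$ commutes with all signed permutations of $\mathbb R^a$, so it equals $\gamma I$. Inverting $\Gamma_J+\mathcal D_J$ finishes the proof. ∎

### 5.3. A smoothed problem

By Proposition 5.1, there is a constant $\bar t<1$ with $\rho+5\eta\le\bar t$ for large $n$. Let $\bar s$ be a large constant. All estimates below are uniform for $0\le t\le\bar t$ and $0\le s\le\bar s$.

Let $\theta\in\{0,\eta^2\}$; the positive value will provide strictness in (4.2). Put $G_s=\sqrt{sn/N}\,G$. Using the Lipschitz versions of $E,E_\varphi$, define

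$$F(Z)=f_L(LM+\Phi Z)-f_L(LM)+\langle(1+\theta)E_\varphi-E,\Phi Z\rangle,$$

$$V(t,s)=\frac1n\max_Z\big\{2\langle G_s,Z\rangle-2F(Z)-\langle Z,\mathcal DZ\rangle\big\},\qquad v=\mathbb EV.\tag{5.2}$$

The function $F$ is convex, with $F(0)=0$ and $\|\nabla F\|\le C\sqrt n$. Thus $0\le v\le C$, and the unique maximizer satisfies

$$\nabla F(Z)+\mathcal DZ=G_s,\qquad\|Z\|\le\|G_s\|+C\sqrt n.\tag{5.3}$$

We compare $V$ with

$$U(t,s)=\frac1n\operatorname{dist}^2\big(G_s,\ \mathsf S+\theta\Phi^*E_\varphi+\mathbb R^{\Omega_t}\big).$$

**Lemma 5.3.** *On the regular event, with $b=C(1+\|G_s\|^2/n)/L$,*

$$U(t,s)-b\le V(t,s)\le U(t-L^{-2},s)+b,\qquad0\le V-\frac{\langle Z,\mathcal DZ\rangle}n\le b.\tag{5.4}$$

*Moreover, $\|Z\|_\infty\prec n^{-1/2}$ and $V(t,0)-v(t,0)\prec n^{-1/2}$. We have $\|\dot Z\|\prec n^{-1/2}$ along $(\mathbf g,\omega)$ and $\|\dot Z\|\prec1$ along $\mathbf a$. The operator $\mathcal K=\nabla^2F(Z)$ satisfies the hypotheses of Lemma 5.2.*

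*Proof.* The support function of $\mathsf S+\theta\Phi^*E_\varphi$ is

$$F_0(X)=(1+\theta)\langle E_\varphi,\Phi X\rangle+\|\mathcal AX\|_*.$$

By (2.3) and (2.4), on the regular event,

$$|F(X)-F_0(X)|\le C(n+\|X\|^2)/L.\tag{5.5}$$

The maximizer with $F_0$ in place of $F$ also obeys the norm bound in (5.3). So this replacement changes $V$ by $O(b)$. By the minimax theorem, the new value is

$$\frac1n\min_{X\in\mathsf S+\theta\Phi^*E_\varphi}\langle G_s-X,\mathcal D^{-1}(G_s-X)\rangle.$$

Since $D_e=1$ off $\Omega_t$ and $D_e=L^3$ on $\Omega_{t-L^{-2}}$, the first part of (5.4) follows. For the second, (5.3) and convexity give

$$0\le nV-\langle Z,\mathcal DZ\rangle=2\big(\langle\nabla F(Z),Z\rangle-F(Z)\big)\le2\big(F(2Z)-2F(Z)\big).$$

Now use (5.5) and the homogeneity of $F_0$.

Differentiating (5.3), with $\mathcal R=(\mathcal K+\mathcal D)^{-1}$, gives

$$\dot Z=\mathcal R\big(\dot G_s-\dot{\mathcal D}Z-L\mathcal K\dot T-\Phi^*((1+\theta)\dot E_\varphi-\dot E)\big).\tag{5.6}$$

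The bounds along $\mathbf g$ and $\mathbf a$ follow from (3.3). By sign symmetry, $Z_e$ has mean zero over $\mathbf g$, so (2.6) gives $\|Z\|_\infty\prec n^{-1/2}$. The bound along $\omega$ then follows from $\|\dot{\mathcal D}Z\|\le2L^5\|Z\|_\infty$.

Applying (2.5) with $H=\Phi(L\dot T+\dot Z)$ verifies the hypotheses on $\mathcal K$. Finally, at $s=0$ the envelope theorem gives

$$n|\dot V|\le CL\sqrt n\,\|\dot T\|+2L^5\|Z\|_\infty\|Z\|\prec\sqrt n$$

in all variables. The concentration of $V$ follows from (2.6). ∎

**Proposition 5.4.** *The function $v$ is $C^1$, with $v_t\le0\le v_s$. For some $\Delta=C/L$,*

$$\mathbb EU(t,s)-\Delta\le v(t,s)\le\mathbb EU(t-L^{-2},s)+\Delta,\tag{5.7}$$

$$-v_tv_s\le v+\Delta,\qquad\text{and}\qquad-v_tv_s\ge v-\Delta\ \text{ if }t\ge L^{-2}.\tag{5.8}$$

*Proof.* Taking expectations in (5.4) gives (5.7). The envelope theorem and Gaussian integration by parts give

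$$-v_t=\frac1n\sum_e\mathbb E\big[\psi'(t-\omega_e)Z_e^2\big],\qquad v_s=\frac1N\mathbb E\operatorname{tr}\mathcal R.$$

Both expressions are continuous, including at $s=0$.

Take $\gamma$ from Lemma 5.2 and put $y_e=(\gamma+D_e)Z_e$. By (5.6),

$$\frac{\partial y_e}{\partial\omega_e}=-\psi'(t-\omega_e)\,Z_e\big(1-(\gamma+D_e)\mathcal R_{ee}\big)\prec n^{-1}.$$

The total variation of $x\mapsto\mathbb E[y_e^2\mid\omega_e=x]$ on $[0,1]$ is therefore at most $\mathbb E|\partial y_e^2/\partial\omega_e|=O(L^Cn^{-3/2})$.

Put $y=(N/n)\mathbb Ey_e^2=O(L^C)$, which is independent of $e$ by symmetry. Up to additive errors $O(L^Cn^{-1/2})$, we obtain

$$-v_t=yI_1,\qquad v_s=I_2,\qquad\mathbb E\langle Z,\mathcal DZ\rangle/n=yI_3,$$

where

$$I_1=\int_{t-1}^t\frac{\psi'}{(\gamma+\psi)^2}=\frac1{\gamma+1}-\frac1{\gamma+\psi(t)},\qquad I_2=\int_{t-1}^t\frac1{\gamma+\psi},\qquad I_3=\int_{t-1}^t\frac\psi{(\gamma+\psi)^2}.$$

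The interval $[0,t]$ contributes at most $L^{-2}/(\gamma+1)+L^{-3}$ to each of $I_2,I_3$. Since $\gamma\le L$,

$$I_2=\frac{1-t}{\gamma+1}\big(1+O(L^{-1})\big),\qquad I_3=\frac{1-t}{(\gamma+1)^2}\big(1+O(L^{-1})\big).$$

Hence $I_1I_2\le(1+C/L)I_3$. For $t\ge L^{-2}$ we have $\psi(t)=L^3$, so also $I_1I_2\ge(1-C/L)I_3$. By (5.4), $yI_3=v+O(1/L)$, and (5.8) follows. ∎

### 5.4. Recovery analysis

**Theorem 5.5.** *Suppose Assumptions 2.1 and 3.1(B) hold, and define $\rho$ by (5.1). There is $c>0$ such that the following statements hold w.o.p. over $T$ and $\Omega$.*

1. *If $p\le\rho-n^{-c}$, then $T$ is not a KKT point of (4.1), and hence is not a local minimizer.*
2. *If $p\ge\rho+n^{-c}$, then $T$ is a strict local minimizer of (4.1). For the nuclear norm, it is the unique global minimizer.*

*Proof.* Let $u(s)=\mathbb E\operatorname{dist}^2(G_s,\mathsf S)/n$. Rescaling, Jensen's inequality, and Proposition 5.1 give

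$$\inf_{s>0}u(s)/s=\rho,\qquad u(s)\ge u(0)\ge cr/n.\tag{5.9}$$

Since $\mathsf S$ lies in a ball of radius $C\sqrt n$ about zero, we also have

$$\sqrt{\mathbb EU(t,s)}\ge\sqrt{(1-t)s}-C\quad\text{for all }s\ge0.\tag{5.10}$$

It suffices to prove failure for $p\le\rho-3\eta$ and success for $p\ge\rho+5\eta$.

*Step 1: failure below the threshold.* Take $\theta=0$ and $t_1=p+L^{-2}\le\rho-2\eta$. Since $\rho\ge3\eta$, Proposition 5.1 gives $r\ge c\eta n$. Put $z=\sqrt{v+\Delta}$, so that $-z_tz_s\le1/4$ by (5.8). For $0\le t\le t_1$, define

$$h(t)=\min_{0\le s\le\bar s}\big[z(t,s)-\sqrt{(t_1-t)s}\big].$$

Let $t<t_1$. A minimizer cannot be $0$, because $z_s$ is finite there. By (5.7) and (5.10), the bracket at $\bar s$ is at least $(1-\bar t)\sqrt{\bar s}/2-C$. This exceeds $z(t,0)$ when $\bar s$ is large. So every minimizer is interior and satisfies

$$z_s=\tfrac12\sqrt{(t_1-t)/s},\qquad\text{whence}\qquad z_t\ge-\tfrac12\sqrt{s/(t_1-t)}.$$

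The $t$-derivative of the bracket is thus nonnegative at every minimizer. By Danskin's theorem, $h$ is nondecreasing. Using (5.7) and (5.9),

$$z(t_1,0)\ge h(0)\ge\inf_s\big[\sqrt{u(s)}-\sqrt{t_1s}\big]\ge\big(1-\sqrt{t_1/\rho}\big)\sqrt{u(0)}\ge c\eta^{3/2}.$$

Since $\Delta=C\eta^{25}$, Lemma 5.3 gives $U(p,0)\ge c\eta^3>0$ w.o.p. Hence $\mathsf S\cap\mathbb R^{\Omega_p}=\emptyset$, which proves statement 1.

*Step 2: the smoothed value above the threshold.* From now on take $\theta=\eta^2$. There is $s_0\in[\eta^3,\bar s]$ with $u(s_0)\le(\rho+\eta/2)s_0$. Indeed, any $s_0$ satisfying this inequality is bounded above by (5.10) and is at least $cr/n$ by (5.9). This settles the case $r\ge\eta^2n$. For smaller $r$, the last assertion of Proposition 5.1 gives $s_0\asymp1$ with $u(s_0)/s_0\le C\eta^2$.

Because $\|E_\varphi\|^2\le d_0r$, (5.9) also gives

$$\mathbb EU(0,s_0)\le(1+C\theta)u(s_0)\le(\rho+\eta)s_0.$$

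Put $t_0=L^{-2}$, $t_1=\rho+3\eta$, and $s_1=\eta s_0\ge\eta^4$. We claim that

$$v(t_1,0)\le v(t_1,s_1)\le\Delta.\tag{5.11}$$

Otherwise, by monotonicity, $v>\Delta$ on the whole segment from $(t_0,s_0)$ to $(t_1,s_1)$. Parametrize it by $[0,1]$. By (5.8) and the arithmetic–geometric mean inequality, the derivative of $\sqrt{v-\Delta}$ along it is

$$\frac{(t_1-t_0)v_t-(s_0-s_1)v_s}{2\sqrt{v-\Delta}}\le-\sqrt{(t_1-t_0)(s_0-s_1)}\le-\sqrt{(\rho+\eta)s_0}.$$

Its initial value is at most $\sqrt{(\rho+\eta)s_0}$ by (5.7). This is a contradiction.

*Step 3: an approximate certificate.* Let $Z^*$ be the maximizer at $(t_1,0)$, and put

$$Y=\nabla f_L(LM+\Phi Z^*),\qquad B=-Z^*-\Phi^*(Y-E-PYQ).$$

Then $\|Y\|_2\le1$, and (5.3) gives

$$(1+\theta)\Phi^*E_\varphi+\mathcal A^*Y=B\quad\text{off }\Omega_{t_1}.\tag{5.12}$$

By (5.4) and (5.11), $\mathbb E\|Z^*\|^2\le Cn/L$. By (2.4),

$$L\big(\|M\|_*-\langle Y,M\rangle\big)\le2\|\Phi Z^*\|_*+Cn/L\le Cn.$$

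Together with (2.2), these bounds give $\mathbb E\|B\|^2\le Cn/L$.

By Lemma 5.3, $\|\dot B\|\prec n^{-1/2}$ along $(\mathbf g,\omega)$ and $\|\dot B\|\prec1$ along $\mathbf a$. So (2.6) gives $\|B\|\le C\sqrt{n/L}$ w.o.p. The $m$ norms $\|B_{:,j,:}\|$ have a common conditional mean given $\mathbf a$, and each differs from it by $\prec n^{-1/2}$. Their root mean square is $\|B\|/\sqrt m$. The same reasoning applies to the third mode. Therefore, w.o.p.,

$$\max_j\|B_{:,j,:}\|,\ \max_j\|B_{:,:,j}\|\le\zeta:=CL^{-1/2}.\tag{5.13}$$

*Step 4: a linear resolvent.* At $t=t_1$, put $\mathcal R'=(\eta^{-8}\mathcal H+\mathcal D)^{-1}$, which is independent of $G$. Test (5.2) at $Z=\mathcal R'G_{s_1}$. Use (5.5) and

$$2\|\mathcal AZ\|_*\le\eta^{-8}\|\mathcal AZ\|^2+C\eta^8n.$$

The term containing $E_\varphi$ has mean zero, so

$$v(t_1,s_1)\ge s_1\,\mathbb E\operatorname{tr}\mathcal R'/N-C\eta^8.$$

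By (5.11), $\mathbb E\operatorname{tr}\mathcal R'/N\le C\eta^4$.

The Lipschitz versions of $P,Q$ give $\|\dot{\mathcal H}\|_2\le C\|\dot T\|$ and $\|\dot{\mathcal H}\|\le C\sqrt n\|\dot T\|$. Thus Lemma 5.2 applies to $\eta^{-8}\mathcal H$, with some $\gamma'$. Since $D_e=1$ with probability at least $1-\bar t$, the trace bound gives $(\gamma'+1)^{-1}\le C\eta^4$. Hence, w.o.p.,

$$\max_e\mathcal R'_{ee}\le\eta^3.\tag{5.14}$$

*Step 5: exact recovery.* Condition on $(T,\omega)$ such that the regular event, (5.13), (5.14), and (3.5) with $b=c_0$ all hold. Add an independent Bernoulli$(\eta)$ sample. We apply Lemma 2.4 with

$$q=\eta,\qquad\mathsf V=\{Z:Z_{\Omega_{t_1}}=0\},\qquad w_e=|B_e|+w_0,\qquad w_0=\eta^{-5}\zeta/\sqrt n.$$

To verify (2.8), we treat the two parts of the weight separately.

First let $X_e=\xi_e|B_e|$. Write $P'=P-\kappa_1I$ and $Q'=Q-\kappa_2I$; their entries are bounded by $\eta^{-1}n^{-1/2}$. We have

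$$\mathcal HX-\kappa X=\Phi^*\big(\kappa_2P'(\Phi X)+\kappa_1(\Phi X)Q'+P'(\Phi X)Q'\big).$$

By (5.13), each entry of this tensor is a linear form in $\xi$ whose coefficient vector has norm at most $C\eta^{-2}\zeta/\sqrt n$. Hoeffding's inequality gives $\|X-\mathcal HX/\kappa\|_\infty\le\eta w_0/4$ w.o.p. Also, (2.7) applied to each slice gives $\|\mathcal AX\|_2\le\zeta/\eta$ w.o.p. Thus, for all $Z$,

$$\langle X,Z\rangle\le\frac{\eta w_0}4\|Z\|_1+\frac\zeta{\kappa\eta}\|\mathcal AZ\|_*.\tag{5.15}$$

Next, every $Z\in\mathsf V$ satisfies $\mathcal DZ=Z$, so $Z=\mathcal R'Z+\eta^{-8}\mathcal R'\mathcal HZ$. Hence

$$\langle\xi,Z\rangle\le\|\mathcal R'\xi\|_\infty\|Z\|_1+\eta^{-8}\|\mathcal A\mathcal R'\xi\|_2\|\mathcal AZ\|_*.$$

Since $\mathcal R'^2\preceq\mathcal R'$, (5.14) and Hoeffding's inequality give $\|\mathcal R'\xi\|_\infty\le\eta/4$ w.o.p. Since $\mathcal R'\mathcal H\mathcal R'\preceq\eta^8I$, the variable $\mathbf x^\top(\mathcal A\mathcal R'\xi)\mathbf y$ is sub-Gaussian with parameter $\eta^4$ for all unit vectors $\mathbf x,\mathbf y$. A union bound over nets of the two spheres gives $\|\mathcal A\mathcal R'\xi\|_2\le C\eta^4\sqrt n$ w.o.p. Therefore

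$$w_0\langle\xi,Z\rangle\le\frac{\eta w_0}4\|Z\|_1+C\eta^{-9}\zeta\|\mathcal AZ\|_*.\tag{5.16}$$

Adding (5.15) and (5.16) proves (2.8) with $\|Z\|_\sharp=C\eta^{-9}\zeta\|\mathcal AZ\|_*$. By Lemma 2.4, w.o.p. every $Z$ vanishing on both samples satisfies

$$\|Z\|_w\le C\eta^{-10}\zeta\|\mathcal AZ\|_*\le C\eta^{5/2}\|\mathcal AZ\|_*.$$

In particular, $Z\ne0$ implies $\mathcal AZ\ne0$. For such $Z$, (5.12) gives

$$(1+\theta)\big(\langle E_\varphi,\Phi Z\rangle+\|\mathcal AZ\|_*\big)\ge\langle B,Z\rangle+\theta\|\mathcal AZ\|_*\ge(\eta^2-C\eta^{5/2})\|\mathcal AZ\|_*>0.$$

The union of the two samples is a Bernoulli sample of rate at most $\rho+4\eta$. So (4.2) holds w.o.p. at every larger rate, which proves statement 2. ∎

**Remark 5.6.** Unfoldings cannot give this result at overcomplete ranks. Let $m=n\le r$ in case (B), with $n\ge a$. All three unfoldings of $T$ almost surely have full row rank. Any fixed positive combination of their nuclear norms is then differentiable at $T$, with a nonzero gradient. The law of this gradient is invariant under rotations of the three modes, so almost surely none of its entries vanishes. Thus $T$ fails to minimize that objective as soon as one entry is missing. By Theorem 5.5 and Proposition 5.1, the nuclear norm of $\Phi X$ tolerates a missing fraction $\kappa^2/4-o(1)$.

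## 6. Conclusions

The Strassen–Ottaviani model completes random tensors at overcomplete ranks, and higher Koszul flattenings extend the range toward $2n$. For isotropic factors, the sampling ratio needed is (5.1), up to $n^{-c}$.

Several restrictions remain. The error $n^{-c}$ is small relative to $\rho$ only when $r\gg n^{1-c}$. For anisotropic short factors, Corollary 4.3 gives a sufficient condition but no threshold. For nonconvex surrogates, we have not proved global optimality. Finally, Corollary 4.2 retains an additive $\mu_1^2$, which the matrix results [12, 24] suggest may be removable.
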